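# Distribution-Free Detection of a Stochastically Larger Submatrix: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Guo (2018) pose the problem of testing whether an $M\times N$ matrix of independent entries is IID, or contains an $m\times n$ submatrix whose entries are stochastically larger than all the others. Their power analysis assumes an identically distributed background. We treat the problem as posed, measuring the signal by a gap in tail probability at a common unknown point. Under their size conditions ($m=o(M)$, $n=o(N)$ and $\log^3(M\vee N)=o(m\wedge n)$), we determine the minimax gap up to absolute constants, for every shape. A Bonferroni permutation test with no tuning parameters attains it without knowing the size. For balanced shapes, $m\log(M/m)\asymp n\log(N/n)$, the scan threshold is exact to first order, including the dense range where it is beaten over an IID background. For large elongated submatrices the scan threshold can be improved by a polynomial factor, and the optimal exponent has infinitely many phase transitions.

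## 1 Introduction

A biclustering algorithm returns a set of rows and columns whether or not the data have any structure. A permutation test is a natural safeguard, because its level does not depend on the law of the noise. Its power, however, is usually studied in a model where all entries outside the submatrix share one law. A matrix that contains a bicluster need not be so regular elsewhere. In an expression array, for instance, one group of genes may be elevated while others are suppressed by varying amounts.

Lowering the background makes the submatrix stand out more, so one might expect it to help. We show that it can make detection polynomially harder, and we determine by how much.

### 1.1 Submatrix detection under stochastic order

Let $\mathbf X=\{X_{ij}\}$ be an $M\times N$ matrix with independent entries, and write $[M]=\{1,\dots,M\}$. We test

> $H_0$: the $X_{ij}$ are IID

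against

> $H_1(m,n,\delta)$: there are $I\subset[M]$ and $J\subset[N]$ with $|I|=m$, $|J|=n$, and a point $c_0\in\mathbb R$, such that for all $(i,j)\in I\times J$ and $(i',j')\notin I\times J$, the entry $X_{ij}$ is stochastically larger than $X_{i'j'}$ and
> $$\mathbb P(X_{ij}\ge c_0)\ge \mathbb P(X_{i'j'}\ge c_0)+\delta .$$

This is the problem in Section 1.1 of Liu and Guo (2018), with their strict inequality at $c_0$ quantified by $\delta$. Their test uses the statistic
$$\operatorname{scan}_{s,t}(\mathbf X)=\max_{|I|=s,\,|J|=t}\ \sum_{i\in I}\sum_{j\in J}X_{ij},$$
calibrated by permutation as in Arias-Castro and Liu (2017), with a Bonferroni correction over $(s,t)$. We ask how far the resulting threshold can be improved for the hypotheses above. All our power results assume their size conditions, recalled in (1).

**Contribution 1.** We prove a lower bound on the detectable gap, given by a single formula for all shapes. The least favorable background cancels the low-order correlations that the submatrix creates within rows.

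**Contribution 2.** We construct a size-adaptive permutation test that matches this bound up to an absolute constant. Like the scan, it involves an exhaustive search, and we make no claim of computational efficiency.

**Contribution 3.** We show that the scan threshold is exact to first order for balanced submatrices. For large elongated submatrices of polynomial size, it is polynomially above the minimax gap.

### 1.2 More related work

For a known Gaussian background, Butucea and Ingster (2013) found the sharp boundary for balanced shapes, and Knight and Chhor (2026) found the minimax rate for all shapes. These are the closest results, and they give lower bounds for our problem. Section 4 shows that those bounds can be polynomially too small here. Arias-Castro and Verzelen (2014) allow an unknown constant background in a graph. Oren-Loberman et al. (2026) allow heterogeneity inside the submatrix.

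Our alternative is related to the semirandom model of Feige and Krauthgamer (2000), except that the background is fixed before the data are drawn. Moitra, Perry and Wein (2016) showed that apparently helpful changes can move an information-theoretic threshold. Brennan and Bresler (2020) give computational lower bounds for semirandom dense subgraphs. Elimelech and Huleihel (2025) study semirandom detection with fixed edge probabilities and an adversary under both hypotheses, and find essentially no statistical cost for dense subgraphs. In our problem the null is exactly IID, the gap tends to zero, and the cost can be polynomial.

Several of our tools have precedents. Maximizing a nonlinear row statistic over column sets appears in Knight and Chhor (2026). Building priors by duality goes back at least to Lepski, Nemirovski and Spokoiny (1999), and Kania, Wasserman and Balakrishnan (2025) use moment matching for binomial mixtures. The proof of Theorem 4 combines the truncation of Butucea and Ingster (2013) with a centered prior, of the kind used for spiked matrices by Banks et al. (2018).

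### 1.3 Content

Section 2 recalls the scan threshold and states the lower bound. Section 3 gives the matching test. Section 4 compares the minimax gap with the scan threshold. Section 5 contains the proofs.

## 2 The detection boundaries

Throughout we assume
$$M,N,m,n\to\infty,\qquad m=o(M),\qquad n=o(N),\qquad \frac{\log^3(M\vee N)}{m\wedge n}\to0. \tag{1}$$
Put
$$p=\frac mM,\qquad q=\frac nN,\qquad \lambda=\log\frac Mm,\qquad \ell=n\log\frac Nn,\qquad \theta_{\rm crit}=\sqrt{\frac{2(m\lambda+\ell)}{mn}}.$$
After transposing the matrix if necessary, we may assume
$$\ell\le m\lambda. \tag{2}$$

Let $\nu$ have mean zero, variance one and a finite moment generating function on $[0,\theta_*)$, and let $f_\theta$ be its exponential tilt. We quote the following for comparison only.

**Theorem 1 (Liu and Guo, 2018).** *Assume (1). Suppose the background is IID from $\nu$, and the entries of an $m\times n$ submatrix have laws $f_{\theta_{ij}}$ with $\theta\le\theta_{ij}\le\bar\theta$, for a fixed $\bar\theta<\theta_*$. If $\liminf\theta/\theta_{\rm crit}>1$, then the Bonferroni scan p-value, computed by permuting all entries, tends to zero in probability.*

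When $\nu$ is uniform on $\{-1,1\}$, a tilt $\theta$ produces the gap $\frac12\tanh\theta$. On our scale the scan threshold is therefore $\theta_{\rm crit}/2$.

Let $R=M\ell/m^2$. For integers $k\ge1$ define
$$A_k=\sqrt{\frac kn}\;R^{1/(4k)},\qquad B_k=\frac kn\Big(\frac Mm\Big)^{1/k},\qquad \delta^*=\min_{k\ge1}\ \max(A_k,B_k). \tag{3}$$

We call $H_1(m,n,\delta)$ *undetectable* if, for every $\alpha\in(0,1)$, every sequence of level-$\alpha$ tests has worst-case power at most $\alpha+o(1)$ over it.

**Theorem 2.** *There is an absolute constant $c_*>0$ such that, under (1) and (2), $H_1(m,n,\delta)$ is undetectable whenever $\delta\le c_*\delta^*$. This holds even if $(m,n)$ is known and the null law is known to be uniform on $\{-1,1\}$.*

The two terms in (3) have the following meaning. When the row set $I$ is random, the submatrix creates correlations of every order among the columns in $J$. Those of order $2k$ rise above the noise, after a search over $J$, once $\delta$ exceeds $A_k$. A suitable background can cancel them as long as $\delta$ is below $B_k$. Detection needs an order that is visible and cannot be cancelled.

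The bound does not depend on ties or degenerate entries. Flipping each sign independently with probability $1/4$ and adding independent uniform noise on $[0,1]$ removes both, and only halves the gap.

## 3 Bonferroni permutation test

Let $e_j(x)=\sum_{|U|=j}\prod_{i\in U}x_i$ be the elementary symmetric polynomial of degree $j$. For a binary matrix $\mathbf Y$ with overall mean $\bar Y$, define
$$\operatorname{star}_{t,k,h}(\mathbf Y)=\max_{|J|=t}\ \sum_{i=1}^M\min\Big\{e_{2k}\big((Y_{ij}-\bar Y)_{j\in J}\big),\,2^h\Big\}.$$
Viewing $\mathbf Y$ as a bipartite graph, this is a signed count of stars with $2k$ leaves in $J$, with the contribution of each row capped.

For each of the $MN$ order statistics $c$ of the data, form $\mathbf Y^c=\{\mathbf 1(X_{ij}\ge c)\}$ and compute:

- $\operatorname{scan}_{s,t}(\mathbf Y^c)$ for $s\in[M]$ and $t\in[N]$;
- $\operatorname{star}_{t,k,h}(\mathbf Y^c)$ for $t,k,h\in[N]$;
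- $\operatorname{star}_{t,k,h}$ of the transpose of $\mathbf Y^c$, for $t,k,h\in[M]$.

For $M,N\ge2$ there are at most $(MN)^4$ statistics. Calibrate each by permuting all entries, let $\mathfrak P_{\min}$ be the smallest p-value, and set
$$\mathfrak P(\mathbf X)=\min\{(MN)^4\,\mathfrak P_{\min},\,1\}.$$
The order statistics are invariant under permutation, so each p-value is valid. Rejecting when $\mathfrak P\le\alpha$ therefore has level $\alpha$ at every sample size.

**Theorem 3.** *There is an absolute constant $C_*$ such that, under (1) and (2), $\mathfrak P(\mathbf X)\to0$ in probability, uniformly over $H_1(m,n,\delta)$, if either*
$$\delta\ge C_*\delta^*\qquad\text{or}\qquad \liminf\frac{2\delta}{\theta_{\rm crit}}>1 .$$

Thus $\delta^*$ is the minimax gap up to absolute constants. Not knowing the size, the null law or the point $c_0$ costs at most a constant factor.

## 4 How far the scan threshold can be improved

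### 4.1 Balanced submatrices

**Theorem 4.** *Assume (1) and $m\lambda\asymp\ell$. If $\limsup 2\delta/\theta_{\rm crit}<1$, then $H_1(m,n,\delta)$ is undetectable.*

With Theorem 3, this shows that $\theta_{\rm crit}/2$ is the exact first-order boundary for balanced shapes. The lower bound of Butucea and Ingster, on which Liu and Guo rely, also requires $\theta mn/\sqrt{MN}\to0$. That condition is necessary over a known IID background. For example, if $M=N$ and $m=n\asymp N^x$ with $2/3<x<1$, the sum of all entries detects any $\theta\gg N^{1-2x}$, far below $\theta_{\rm crit}=N^{-x/2+o(1)}$. Under stochastic order this dense regime disappears.

### 4.2 Elongated submatrices

**Corollary 1.** *Let $M=N$, $m=\lfloor N^x\rfloor$ and $n=\lfloor N^y\rfloor$, with fixed $0<y<x<1$. If $2x<1+y$, then $\delta^*\asymp\theta_{\rm crit}=N^{-y/2+o(1)}$. If $2x>1+y$, then $\delta^*=N^{-r(x,y)+o(1)}$, where*
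$$r(x,y)=\max_{k\ge1}\ \min\Big\{\frac y2+\frac{2x-1-y}{4k},\ \ y-\frac{1-x}{k}\Big\}>\frac y2 .$$
*Every $k\ge1$ is the unique maximizer on a nonempty open set of pairs $(x,y)$, so $r$ has infinitely many linear pieces.*

For $(x,y)=(4/5,1/5)$ the maximizer is $k=3$, which corresponds to stars with six leaves. Up to logarithmic factors, the thresholds compare as follows.

| Setting | Gap |
|---|---|
| Scan threshold (Liu and Guo, 2018) | $N^{-1/10}$ |
| Minimax under stochastic order (Theorems 2 and 3) | $N^{-2/15}$ |
| Minimax over a known Gaussian background (Knight and Chhor, 2026) | $N^{-3/10}$ |

## 5 Technical proofs

The letters $c,C$ denote positive absolute constants that may change from line to line. Inequalities are asserted for all sufficiently late terms of the sequence. By (1),
$$\log(MN)=o(n),\qquad \ell=o(n^2),\qquad \lambda\le n^{1/3},\qquad n=o(\ell),\qquad \lambda\to\infty .$$

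We begin with three lemmas. Part (a) of the first is a known type of inequality (see Meka, Reingold and Tal, 2019), and we include the short proof.

**Lemma 1.** *Let $x$ be a vector with entries in $[-1,1]$. Put $s_1=\sum x_i$ and $s_2=\sum x_i^2$, and let $k\ge1$.*

*(a) $|e_{2k}(x)|\le C^k\big[(s_1/k)^{2k}+(s_2/k)^k\big]$.*

*(b) If $s_1^2\ge64k(s_2+k)$, then $e_{2k}(x)\ge(s_1/4k)^{2k}$.*

*(c) In all cases, $e_{2k}(x)\ge(s_1/4k)^{2k}-C^k(1+s_2/k)^k$.*

*Proof.* For complex $z$ we have $|1+zx_i|^2\le\exp(2x_i\operatorname{Re}z+|z|^2x_i^2)$, so
$$\Big|\prod_i(1+zx_i)\Big|\le\exp\big(|z||s_1|+|z|^2s_2/2\big).$$
Cauchy's estimate at radius $\min(k/|s_1|,\sqrt{k/s_2})$ gives (a).

For (b) we may assume $s_1>0$, so that $s_1\ge8k$. We show by induction that $e_j\ge(s_1/4k)e_{j-1}>0$ for $1\le j\le2k$. Every power sum of order at least two is bounded in absolute value by $s_2$. Newton's identity and the induction hypothesis give
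$$je_j\ge s_1e_{j-1}-s_2\sum_{i=2}^je_{j-i}\ge e_{j-1}\Big(s_1-s_2\sum_{i\ge1}(4k/s_1)^i\Big)\ge e_{j-1}\Big(s_1-\frac{8ks_2}{s_1}\Big)\ge\frac{s_1}2e_{j-1}.$$
This proves (b). When the hypothesis of (b) fails, (c) follows from (a). ∎

**Lemma 2.** *Assume (1) and (2), and let $\kappa=\lceil\lambda\rceil$. The minimum in (3) is attained at some $k_0\le\kappa$ with $R\le e^{4k_0}$. Moreover $\lambda/n\le\delta^*\le2\sqrt{\lambda/n}$.*

*Proof.* By (2), $R\le\lambda/p\le e^{2\lambda}$. As a function of real $k>0$, $A_k$ strictly decreases for $k<\frac12\log R$ and strictly increases afterwards. The same holds for $B_k$, with turning point $\lambda\ge\frac12\log R$. Hence $\frac12\log R-1<k_0\le\kappa$, which gives $R\le e^{4k_0}$. Finally, $B_k\ge e\lambda/n$ for all $k$, while $A_\kappa\le\sqrt{e\kappa/n}$ and $B_\kappa\le e\kappa/n$. ∎

**Lemma 3.** *Let $J,J'$ be independent uniform $n$-subsets of $[N]$, with $q\to0$, and put $\rho=|J\cap J'|/n-q$. For each fixed $a>0$,*
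$$\mathbb E\big[e^{a\ell\rho^2};\ |\rho|\le1/(8a)\big]\le1+o(1).$$

*Proof.* Binomial Chernoff bounds apply to the hypergeometric law (Hoeffding, 1963). They give
$$\mathbb P(|\rho|\ge t)\le2\exp\{-\tfrac12nt\log(1+t/q)\}.$$
Let $t_0=1/(8a)$. For $t\le t_0$, concavity gives
$$\log(1+t/q)\ge(t/t_0)\log(1+t_0/q)\ge4at\log(1/q).$$
Hence $\mathbb P(|\rho|\ge t)\le2e^{-2a\ell t^2}$ for $t\le t_0$, and the variables $e^{a\ell\rho^2}\mathbf 1(|\rho|\le t_0)$ are uniformly integrable. The claim follows because $\mathbb E[\ell\rho^2]\le q\log(1/q)\to0$. ∎

### 5.1 Proof of Theorem 2

#### 5.1.1 Reduction to one row

Let $P_0$ be the uniform law on $\{-1,1\}^N$. A row of independent signs with mean vector $\mu$ has density $f_\mu(x)=\prod_j(1+\mu_jx_j)$ with respect to $P_0$. Norms and inner products of functions of $x$ refer to $P_0$.

Fix $0<\eta\le\delta^*/6$. Suppose that for each $n$-set $J$ we are given:

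- a vector $\mu_J$ with entries at least $3\eta/2$ on $J$, at most $\eta$ off $J$, and squared Euclidean norm at most $4n\eta^2$;
- a density $f'_J$ that is a mixture of the $f_\mu$ over $\mu\in[-1,\eta]^N$.

Put $\psi_J=pf_{\mu_J}+(1-p)f_J'$.

**Lemma 4.** *Suppose that $\psi_J\ge1/3$ for all $J$, and that $\mathbb E\langle\psi_J,\psi_{J'}\rangle^M\le1+o(1)$ for independent uniform $J,J'$. Then $H_1(m,n,\eta/4)$ is undetectable against IID uniform signs.*

*Proof.* Draw $J$ uniformly, and draw IID Bernoulli$(p)$ labels $Z_1,\dots,Z_M$. Draw row $i$ from $f_{\mu_J}$ if $Z_i=1$, and from $f_J'$ otherwise. The likelihood ratio of the resulting matrix has null second moment $\mathbb E\langle\psi_J,\psi_{J'}\rangle^M$. Its law is therefore within $o(1)$ of the null in total variation.

Conditionally on $\sum Z_i=m$, the law is a mixture of members of $H_1(m,n,\eta/4)$, with $c_0=1$. It remains to show that this conditioning changes the law of $\mathbf X$ by $o(1)$.

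Fix $J$. Given the data, the labels are independent, with success probabilities $r_i=pf_{\mu_J}(X_i)/\psi_J(X_i)$, where $X_i$ is row $i$. The $r_i$ are IID with mean $p$. By Lemma 2,
$$\|f_{\mu_J}\|_2^2\le e^{4n\eta^2}\le p^{-1/2}, \tag{4}$$
so $\mathbb Er_i^2\le3p^{3/2}=o(p)$. Consequently, uniformly in $J$,
$$\sum r_i=m+o_P(\sqrt m),\qquad\sum r_i(1-r_i)=m+o_P(m).$$

We use the following local limit theorem (see Pitman, 1997). A sum $Z$ of independent Bernoulli variables with variance $s^2$ satisfies
$$\sup_j\big|s\,\mathbb P(Z=j)-\phi\big((j-\mathbb EZ)/s\big)\big|\le C/s,$$
where $\phi$ is the standard normal density. It yields
$$\frac{\mathbb P(\sum Z_i=m\mid\mathbf X,J)}{\mathbb P(\sum Z_i=m)}\to1$$
in probability. Given $J$, this ratio is the density of the conditioned law of $\mathbf X$ with respect to the unconditioned one. It has mean one, so it also converges in $L^1$. ∎

#### 5.1.2 A hidden background

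Let $Q$ be the product law on $\{-1,\eta\}^N$ whose coordinates $\xi_j$ have mean zero. Then $\mathbb E_Q\xi_j^2=\eta$. Norms of functions of $\xi$ refer to $Q$. Define
$$(Tg)(x)=\mathbb E_Q\big[g(\xi)f_\xi(x)\big].$$
If $g$ is a density, then $Tg$ is an admissible choice of $f_J'$. Since $T$ is positive and $T1=1$, we have $|Tg|\le\|g\|_\infty$.

The monomials $\xi^U=\prod_{j\in U}\xi_j$ form an orthogonal basis, with $\|\xi^U\|_2=\eta^{|U|/2}$ and $T\xi^U=\eta^{|U|}x^U$. Hence
$$\|Tg\|_2\le\eta^{K/2}\|g\|_2\quad\text{if $g$ is orthogonal to all polynomials of degree at most }K. \tag{5}$$

The next lemma replaces a polynomial perturbation of $Q$ by a bounded one.

**Lemma 5.** *Let $|J|=n\le N/2$, and let $1\le K\le n\eta$ be an integer. Let $g_0(\xi)$ be a polynomial of degree at most $K$ that is invariant under the coordinate permutations preserving $J$. Then there is a function $g$ with $\|g\|_\infty\le C^K\|g_0\|_2$ such that $g-g_0$ is orthogonal to all polynomials of degree at most $K$.*

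*Proof.* The space $V$ of invariant polynomials of degree at most $K$ has the orthogonal basis $e_i(\xi_J)e_j(\xi_{J^c})$, $i+j\le K$. Let $U$ be $J$ or $J^c$, and let $1\le j\le K$. Then
$$\|e_j(\xi_U)\|_2^2=\binom{|U|}j\eta^j\ge(|U|\eta/j)^j.$$
For complex $|z|\le1$ we have $\mathbb E|1+z\xi_1|^4\le1+11|z|^2\eta$. Apply Cauchy's formula to $\prod_{i\in U}(1+z\xi_i)$ on the circle $|z|^2=j/(|U|\eta)\le1$. Minkowski's inequality gives
$$\|e_j(\xi_U)\|_4\le e^{3j}(|U|\eta/j)^{j/2}\le e^{3j}\|e_j(\xi_U)\|_2 .$$
By independence of $\xi_J$ and $\xi_{J^c}$ and the Cauchy–Schwarz inequality, $\|f\|_4\le(K+1)e^{3K}\|f\|_2$ for $f\in V$. Hölder's inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ now gives $\|f\|_2\le C^K\|f\|_1$ on $V$.

The functional $f\mapsto\mathbb E_Q[g_0f]$ on $V\subset L^1(Q)$ thus has norm at most $C^K\|g_0\|_2$. By the Hahn–Banach theorem it is represented by some $g$ with $\|g\|_\infty\le C^K\|g_0\|_2$. Average $g$ over the permutations preserving $J$. Then $g-g_0$ is invariant and orthogonal to $V$, so it is orthogonal to every polynomial of degree at most $K$. ∎

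From now on $\varepsilon\le1/6$ is a small absolute constant, and $d=\varepsilon n\delta^*$.

#### 5.1.3 Cancelling every order when $d\le90\lambda$

Take $\eta=\varepsilon\delta^*/360\le\lambda/(4n)$ and $\mu_J=2\eta\mathbf 1_J$. The function $F=\prod_{j\in J}(1+2\xi_j)$ satisfies
$$TF=f_{\mu_J},\qquad \mathbb E_QF=1,\qquad |F|\le e^{2n\eta}\le p^{-1/2}.$$
So $(1-pF)/(1-p)$ is a density. Let $f_J'$ be its image under $T$. Then $\psi_J\equiv1$, and Lemma 4 applies.

#### 5.1.4 Cancelling the visible orders when $d>90\lambda$

Take $\eta=\varepsilon\delta^*$, so that $d=n\eta$. Lemma 2 gives $\eta\le n^{-1/3}$. Let
$$v=\mathbf 1_J-q\mathbf 1,\qquad\mu_J=2\eta v,\qquad\mathcal K=\{j\ge1:A_j<\delta^*\}.$$
By (3), $B_j\ge\delta^*$ for $j\in\mathcal K$. With products of vectors taken coordinatewise, put
$$g_0(\xi)=2p\sum_{j\in\mathcal K}4^je_{2j}(v\xi).$$
We claim that there is a function $g$ with
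$$\mathbb E_Qg=0,\qquad\|g\|_\infty\le\tfrac12,\qquad\|T(g-g_0)\|_2=o(1/M). \tag{6}$$
If $\mathcal K$ is empty, take $g=0$. Otherwise let $k=\max\mathcal K$. We need three estimates.

First, $k\le\lambda$. Indeed $B_\kappa\le e\kappa/n<\delta^*$, so $A_\kappa\ge\delta^*$, and $A_j$ increases for $j\ge\kappa$.

Second, $M\le n^{14k}$. Since $A_k<\delta^*\le A_{k+1}$, the sequence $A_j$ strictly increases from $k+1$ on, and so $k_0\le k+1$. From $B_{k_0}\le1$ we get $1/p\le n^{2k}$. From $A_{k+1}\ge1/n$ and $k+1\le n$ we get $1/R\le n^{8k}$. Now use $M=\ell/(Rp^2)$ and $\ell\le n^2$.

Third, $\|g_0\|_2\le(4e\varepsilon)^k$. To see this, note that
$$\|e_{2j}(v\xi)\|_2^2\le d^{2j}/(2j)!\le(ed/2j)^{2j}.$$
The sequence $(2ed/j)^j$ increases for $j\le k$, and $d\le\varepsilon nB_k=\varepsilon kp^{-1/k}$. Hence $\|g_0\|_2\le2pk(2ed/k)^k\le(4e\varepsilon)^k$.

Apply Lemma 5 with $K=90k\le d$. For small $\varepsilon$ it gives $\|g\|_\infty\le1/2$ and $\mathbb E_Qg=0$. Since $g_0$ is an orthogonal projection of $g$, we have $\|g-g_0\|_2\le1/2$. By (5),
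$$M\|T(g-g_0)\|_2\le n^{14k}\eta^{45k}\le1/n.$$
This proves (6).

Now generate a row as follows. With probability $p$ its mean is $2\eta v$. With probability $p$ its mean is $-2\eta v$. Otherwise its mean is drawn from the density $(1-2p-g)/(1-2p)$ with respect to $Q$. Means of the last two kinds lie in $[-1,\eta]^N$, so this has the form required in Lemma 4, with
$$\psi_J=p(f_{2\eta v}+f_{-2\eta v})+1-2p-Tg\ge\tfrac13 .$$
The odd orders cancel between the first two terms, and $Tg_0$ removes the orders $2j$ with $j\in\mathcal K$. Thus
$$\psi_J=1+\omega_J-T(g-g_0),\qquad\omega_J=2p\sum_{j\ge1,\ j\notin\mathcal K}(2\eta)^{2j}e_{2j}(vx).$$

#### 5.1.5 The second moment

Both nonconstant terms in $\psi_J$ have mean zero, and $\|\omega_J\|_2\le2p\|f_{\mu_J}\|_2\le1$ by (4). Let $v'$ correspond to $J'$. By (6), uniformly in $J$ and $J'$,
$$\langle\psi_J,\psi_{J'}\rangle=1+4p^2\sum_{j\ge1,\ j\notin\mathcal K}(2\eta)^{4j}e_{2j}(vv')+o(1/M).$$
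Since $\sum_i|v_iv_i'|\le n$, we have $|e_{2j}(vv')|\le(en/2j)^{2j}$. The terms with $j>n$ therefore contribute at most $e^{-n}=o(1/M)$.

For $j\le n$ we apply Lemma 1(a) to $vv'$. Here $s_1=n\rho$, with $\rho$ as in Lemma 3, and $s_2\le n$. Also
$$s_2\le|J\cap J'|+2nq^2+Nq^4\le n\rho+2nq\le n^2\rho^2+1+2nq,$$
so $\ell s_2/n^2\le\ell\rho^2+o(1)$.

For $j\notin\mathcal K$ we have $\eta\le\varepsilon A_j$. As $Mp^2R=\ell$, this says
$$Mp^2\eta^{4j}\le\ell\,\varepsilon^{4j}(j/n)^{2j}.$$
Since $\rho^2\le1$ and $js_2/n^2\le1$, we obtain for small $\varepsilon$
$$M\big(\langle\psi_J,\psi_{J'}\rangle-1\big)\le\ell\sum_{j=1}^n(C\varepsilon^4)^j\Big[\rho^{2j}+\Big(\frac{js_2}{n^2}\Big)^j\Big]+o(1)\le\frac{\ell\rho^2}8+o(1).$$
The inner product is nonnegative, so its $M$th power is at most $\exp(\ell\rho^2/8+o(1))$. Lemma 3 with $a=1/8$ verifies the hypothesis of Lemma 4.

The class $H_1(m,n,\delta)$ grows as $\delta$ decreases. The two cases together prove Theorem 2 with $c_*=\varepsilon/1440$. ∎

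### 5.2 Proof of Theorem 3

Let $S=I\times J$ be the submatrix and $\mathbf Y=\mathbf Y^{c_0}$. Put $\pi_{ij}=\mathbb EY_{ij}$ and $\pi^+=\max_{(i,j)\notin S}\pi_{ij}$, so that $\pi_{ij}\ge\pi^++\delta$ on $S$. Unless it is constant, $\mathbf Y$ is one of the matrices examined by the test. It suffices to show that, with probability tending to one, some statistic of $\mathbf Y$ has p-value at most $(MN)^{-5}$. All bounds below are uniform over the alternative.

#### 5.2.1 The scan statistic

Suppose $2\delta\ge(1+\varepsilon)\theta_{\rm crit}$ for a fixed $\varepsilon>0$. The average of $\mathbf Y$ over $S$, minus $\bar Y$, has mean at least $(1-pq)\delta$ and variance at most $1/(mn)$. With probability tending to one it exceeds $z=(1+\varepsilon/2)\theta_{\rm crit}/2$.

On that event, a union bound and Hoeffding's (1963) inequality for sampling without replacement bound the p-value of $\operatorname{scan}_{m,n}$ by
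$$\binom Mm\binom Nne^{-2mnz^2}\le\exp\{m+n-\varepsilon(m\lambda+\ell)\}\le(MN)^{-5}.$$
This proves the theorem under its second condition.

#### 5.2.2 The star statistic

Let $D$ be a large absolute constant, and suppose $\delta\ge10D\delta^*$. The constants $c,C$ below do not depend on $D$. Let $k=k_0$.

If $m\le D^k\ell$, then $R\ge D^{-k}/p$, and so
$$nA_k^2\ge D^{-1/2}ke^{\lambda/(2k)}\ge D^{-1/2}\lambda.$$
Since $\theta_{\rm crit}^2\le4\lambda/n$, we get $\delta\ge\theta_{\rm crit}$, and Section 5.2.1 applies. We may therefore assume $m>D^k\ell$.

Put $\sigma=(n/k)^k$, and choose $\Lambda=2^h$ with
$$D^k\sigma\sqrt{M/\ell}\le\Lambda\le2D^k\sigma\sqrt{M/\ell}.$$
By (1), $k\le n$ and $h\in[N]$. Since $\ell\le M$, we also have $\sigma\le D^{-k}\Lambda$ and $M\sigma^2\le\Lambda^2\ell$.

**One row.** Fix a nonrandom $\pi\in[0,1]$. Define
$$g_i=e_{2k}\big((Y_{ij}-\pi)_{j\in J}\big),\qquad\varphi_i=g_i\wedge\Lambda,\qquad G_i=\sum_{j\in J}(Y_{ij}-\pi),$$
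and put $b_i=\mathbb EG_i$ and $w_i=(b_i/4k)^{2k}$. Hoeffding's inequality gives $\mathbb E|G_i-b_i|^{4k}\le(Cnk)^{2k}$. By Lemma 1(a) and (c),
$$\mathbb Eg_i^2\le C^k(w_i^2+\sigma^2),\qquad g_i\ge(G_i/4k)^{2k}-C^k\sigma. \tag{7}$$
For large $D$ it follows that
$$|\varphi_i|\le\Lambda,\qquad\mathbb E\varphi_i^2\le C^k\big[\Lambda(w_i\wedge\Lambda)+\sigma^2\big]. \tag{8}$$

Let $\mu_{ij}=\pi_{ij}-\pi$, $d=n(|\pi^+-\pi|+\delta)$ and $\tau=(d/k)^k$. Then $k\le d\le2n$. For $j\in J$ we have $\mu_{ij}\le d/n$ if $i\notin I$, and $\mu_{ij}\ge-d/n$ if $i\in I$. In either case,
$$\sum_{j\in J}\mu_{ij}^2\le\sum_{j\in J}|\mu_{ij}|\le2d+|b_i|.$$
This is the step at which the ordering limits the effect of the background.

By independence, $\mathbb Eg_i=e_{2k}((\mu_{ij})_{j\in J})$. Apply Lemma 1(b) if $b_i^2$ exceeds a sufficiently large constant times $kd$, and Lemma 1(a) otherwise. In both cases $\mathbb Eg_i\ge w_i-C^k\tau$. We claim that
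$$\mathbb E\varphi_i\ge c^k(w_i\wedge\Lambda)-C^k(\tau+\sigma^2/\Lambda). \tag{9}$$

Let $c_1$ be a small absolute constant. If $w_i\le c_1^k\Lambda$, then (9) follows from $\varphi_i\ge g_i-g_i^2/\Lambda$ and (7).

If $w_i>c_1^k\Lambda$, then $b_i^2\ge16c_1Dnk\ge2n$ for large $D$. By Chebyshev's inequality, $|G_i|\ge|b_i|/2$ with probability at least $1/2$. The second part of (7) gives
$$\mathbb E\varphi_i\ge\tfrac12(c_1/4)^k\Lambda-C^k\sigma\ge c^k\Lambda$$
for large $D$. This proves (9).

**Summing over rows.** At least $m$ rows have $|b_i|\ge d/3$. If $\pi^+-\pi\ge-\delta/2$, the rows in $I$ do. Otherwise the rows outside $I$ do. Hence
$$W:=\sum_i(w_i\wedge\Lambda)\ge m(w\wedge\Lambda),\qquad\text{where } w=(d/12k)^{2k}.$$
We compare $m\Lambda$ and $mw$ with $\Lambda\ell$ and $M\tau$:

- Since $m>D^k\ell$, we have $m\Lambda\ge D^k\Lambda\ell$.
- Since $R\le e^{4k}$ and $\tau\le2^k\sigma$, we have $m\Lambda\ge D^kM\sigma/\sqrt R\ge(D/2e^2)^kM\tau$.
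- Since $d\ge10DnA_k$, we have $mw\ge(5D/6)^{2k}\sigma\sqrt{M\ell}\ge(D/3)^k\Lambda\ell$.
- Since $d\ge10DnB_k$, we have $mw=M\tau\,p\,(d/144k)^k\ge(D/15)^kM\tau$.

Therefore $W\ge(D/15)^k\max(\Lambda\ell,M\tau)$. For large $D$, (8) and (9) give
$$\sum_i\mathbb E\varphi_i\ge c^kW,\qquad\sum_i\mathbb E\varphi_i^2\le C^k\Lambda W .$$
By Bernstein's inequality, $\sum_i\varphi_i$ falls below half its mean with probability at most $\exp(-c^kW/\Lambda)\le e^{-\ell}$.

Take a union bound over $\pi\in\{0,1/(MN),\dots,1\}$, a set that contains $\bar Y$. With probability at least $1-(MN+1)e^{-\ell}$,
$$\operatorname{star}_{n,k,h}(\mathbf Y)\ge(cD)^k\Lambda\ell. \tag{10}$$

**The permutation law.** Given $\bar Y=\pi$, a randomly permuted matrix has the law of an IID Bernoulli$(\pi)$ matrix conditioned to have sum $MN\pi$. That value is the mode of the sum, so it has probability at least $1/(MN+1)$.

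Under the IID law, for any fixed column set, $\mathbb E\varphi_i\le\mathbb Eg_i=0$. Also (8) holds with $w_i=0$, so $\sum_i\mathbb E\varphi_i^2\le C^k\Lambda^2\ell$. For large $D$, Bernstein's inequality bounds the probability that $\sum_i\varphi_i$ reaches the level in (10) by $e^{-4\ell}$.

There are at most $e^{2\ell}$ column sets. On the event (10), the p-value is thus at most $(MN+1)e^{-2\ell}\le(MN)^{-5}$. This proves Theorem 3 with $C_*=10D$. ∎

### 5.3 Proof of Theorem 4

Let $\Delta=m\lambda+\ell$, and fix $a$ with $\Delta\le a\min(m\lambda,\ell)$. Draw $S=I\times J$ uniformly, and put $u=\mathbf 1_I-p\mathbf 1$ and $v=\mathbf 1_J-q\mathbf 1$. Under $\mathbb P_S$, let the entries be independent signs with means $\theta u_iv_j$, where $\theta=(1-\varepsilon)\theta_{\rm crit}\to0$.

The means equal $\theta'=\theta(1-p)(1-q)$ on $S$ and are at most $\theta pq$ elsewhere. The gap is $\theta(1-p-q)/2$, which exceeds $\delta$ if the constant $\varepsilon>0$ is small enough.

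Let $L_S=\prod(1+\theta u_iv_jX_{ij})$ be the likelihood ratio against uniform signs. Choose $\gamma\to0$ with $\gamma^2\Delta/(m+n)\to\infty$. Let $\Gamma_S$ be the event that every submatrix $U\subset S$ satisfies
$$\sum_{(i,j)\in U}X_{ij}\le\theta|U|+\gamma\theta mn.$$
By Hoeffding's inequality, $\mathbb P_S(\Gamma_S^c)\le2^{m+n}e^{-\gamma^2\theta^2mn/2}\to0$. So the average $\tilde L$ of $L_S\mathbf 1_{\Gamma_S}$ over $S$ has null mean tending to one. It suffices to prove $\mathbb E_0\tilde L^2\le1+o(1)$, since the average of $L_S$ then tends to one in $L^1$.

Let $S'=I'\times J'$ be an independent copy of $S$. Put
$$x=|I\cap I'|/m,\qquad y=|J\cap J'|/n,\qquad\rho_1=x-p,\qquad\rho_2=y-q.$$
Then
$$\mathbb E_0[L_SL_{S'}]\le\exp(\theta^2mn\rho_1\rho_2)\le\exp\big(am\lambda\rho_1^2+a\ell\rho_2^2\big).$$
By Lemma 3, applied to rows and to columns, the pairs with $|\rho_1|\vee|\rho_2|\le1/(8a)$ contribute at most $1+o(1)$.

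The remaining pairs have $x\vee y\ge1/(8a)$. Let $U=S\cap S'$. Since $\log(1+t)\le t-t^2/2+t^3/3$, on $\Gamma_S$ the factors of $L_{S'}$ indexed by $U$ have product at most $\exp(\theta^2|U|/2+o(\Delta))$. The product of the other factors has $\mathbb P_S$-expectation at most
$$\exp\big(\theta^2mn\rho_1\rho_2-\theta'^2|U|\big)=e^{o(\Delta)}.$$
Hence, uniformly over these pairs,
$$\mathbb E_0[L_S\mathbf 1_{\Gamma_S}L_{S'}]\le\exp\{(1-\varepsilon)xy\Delta+o(\Delta)\}.$$
A given value of $(x,y)$ has probability at most $2^{m+n}\exp(-xm\lambda-y\ell)$. The quantity $xm\lambda+y\ell$ is at least $xy\Delta$, and also at least $\Delta/(8a^2)$. Summing over the at most $(m+1)(n+1)$ values of $(x,y)$, the remaining pairs contribute at most
$$\exp\{-\varepsilon\Delta/(8a^2)+o(\Delta)\}\to0 .\qquad∎$$

### 5.4 Proof of Corollary 1

Here (2) holds, $R=N^{1+y-2x+o(1)}$, and $\theta_{\rm crit}\asymp\sqrt{\lambda/n}$.

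If $2x<1+y$, then $nA_k^2=kR^{1/(2k)}\ge\log R\asymp\lambda$ for every $k$. With Lemma 2 this gives $\delta^*\asymp\theta_{\rm crit}$.

If $2x>1+y$, the formula for $r$ follows from (3), because $k_0=O(\log N)$. The first term in the formula strictly decreases in $k$ to $y/2$, and the second strictly increases to $y$. Hence $r>y/2$, and the maximum is attained.

The two terms of index $k$ are equal on the line $2x=3-(2k+1)y$. This line meets the region $1+y<2x<2$ for $1/(2k+1)<y<1/(k+1)$. By strict monotonicity, $k$ is the unique maximizer in a neighborhood of that segment. ∎

## References

Arias-Castro, E. and Y. Liu (2017). Distribution-free detection of a submatrix. *J. Multivariate Anal.* 156.

Arias-Castro, E. and N. Verzelen (2014). Community detection in dense random networks. *Ann. Statist.* 42.

Banks, J., C. Moore, R. Vershynin, N. Verzelen and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

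Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Butucea, C. and Y. I. Ingster (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.

Elimelech, D. and W. Huleihel (2025). Robust detection of planted subgraphs in semi-random models. arXiv:2508.02158.

Feige, U. and R. Krauthgamer (2000). Finding and certifying a large hidden clique in a semirandom graph. *Random Structures Algorithms* 16.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kania, L., L. Wasserman and S. Balakrishnan (2025). Testing random effects for binomial data. arXiv:2504.13977.

Knight, P. and J. Chhor (2026). Minimax optimal submatrix detection: sharp non-asymptotic rates. arXiv:2605.09569.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

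Liu, Y. and J. Guo (2018). Distribution-free, size adaptive submatrix detection with acceleration. arXiv:1804.10887.

Meka, R., O. Reingold and A. Tal (2019). Pseudorandom generators for width-3 branching programs. *Proc. STOC*.

Moitra, A., W. Perry and A. S. Wein (2016). How robust are reconstruction thresholds for community detection? *Proc. STOC*.

Oren-Loberman, M., D. Jerbi, T. Bendory and W. Huleihel (2026). Inhomogeneous submatrix detection. arXiv:2603.09602.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77.
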